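# Non-Myopic Active Feature Acquisition via Recursive Credit Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Active feature acquisition (AFA) asks which costly features to observe, instance by instance, before making a prediction. We show that the difficulty of non-myopic AFA is governed by how often acquisition must be rerouted, however many features interact. Consider $d$ independent features, arbitrary costs, and an arbitrary noisy label model over a fixed label set, available through a simulator. We give a policy that comes within $\varepsilon$ of the loss of every policy that acquires $r$ adaptive batches, at $O_r(\log^{4r}d/\varepsilon^2)$ times that policy's budget. It runs in polynomial time for each fixed $r$ and extends to mixtures of product distributions. Earlier efficient guarantees for general labels lose a factor polynomial in the budget. The exponent must grow linearly in $r$: the factor $(\log d)^{r-1-\gamma}$ is unattainable for any $\gamma>0$ unless NP has randomized quasi-polynomial-time algorithms. The main tool is a covariance inequality that removes one round of adaptivity by treating a feature's credit as a new label.

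## 1 Introduction

A diagnostic test is often ordered for what it says about which test to order next. *Active feature acquisition* (AFA) formalizes such problems: a policy pays for feature values one at a time and then predicts a label from those it has seen. A *myopic* policy values a feature by its immediate effect on the prediction. It misses features that are informative only in groups, and features whose only role is to route later acquisitions.

Earlier work falls into three groups. *(i)* Non-myopic AFA methods use reinforcement learning (Li & Oliva, 2021), subset oracles (Valancius et al., 2024), latent encodings (Norcliffe et al., 2025), or pathwise gradients through a relaxed acquisition mask (Aronsson & Chehreghani, 2026). They do not come with a polynomial-time approximation guarantee. *(ii)* Greedy methods have such guarantees under diminishing returns or conditional independence given the label (Golovin & Krause, 2011; Chen et al., 2015). These assumptions rule out general feature interactions. *(iii)* Influence-based query strategies handle arbitrary functions of independent bits (Blanc et al., 2021; 2022a), but lose a factor polynomial in the number of features that the optimal policy needs.

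Aronsson & Chehreghani (2026) measure non-myopia by the *planning depth* $h$, the number of future acquisitions considered. They take $h$ to be maximal because the length of an interaction is unknown. Exhaustive lookahead takes time exponential in $h$. Yet each of their synthetic benchmarks can be solved in two stages, by reading a context and then the block of features it selects. This raises a question: *can an efficient policy compete with every policy that has few stages, however many features interact within and across those stages?*

We answer it with *recursive credit acquisition* (RCA). Our contributions are as follows. *(i)* We prove a covariance inequality for policies with few rounds (Section 3.2). *(ii)* We apply it recursively to obtain a polylogarithmic approximation, with additive error in the loss, for arbitrary costs and label models (Sections 3.3–3.5). *(iii)* We show that $(\log d)^{\Theta(r)}$ is the correct form of the approximation factor for $r$ rounds, and that no polylogarithmic factor is possible without a limit on rounds, under standard complexity assumptions (Section 4). Appendix A discusses the closest earlier results.

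## 2 Problem Formulation

Feature $j\in[d]$ takes values in a finite set $\mathcal X_j$ and costs $c(j)>0$. Write $\mathcal X=\prod_j\mathcal X_j$ and $c(Q)=\sum_{j\in Q}c(j)$. The label $y$ lies in a finite set $\mathcal Y$, and predicting $\hat y\in\mathcal Y$ incurs loss $\ell(\hat y,y)\in[0,1]$. Let $n=\max\{d,|\mathcal Y|,2\}$. Logarithms are natural.

**Data Model.** A latent variable $z\in[M]$ is drawn from a known prior. Given $z$, the features follow a product distribution $\mu^z=\bigotimes_j\mu^z_j$. The label follows an arbitrary distribution $p(y\mid x,z)$. Independent features correspond to $M=1$. The planner has a *simulator*: it can evaluate and sample each $\mu_j^z$, and it can sample $p(\cdot\mid x,z)$ for any $(x,z)$. Simulator calls and arithmetic operations take unit time. The sizes of the sets $\mathcal X_j$ never enter our bounds, so continuous features may be discretized arbitrarily finely.

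**Acquisition Process.** At step $t=0,1,\dots$, a policy has observed the features $K_t=\{a_0,\dots,a_{t-1}\}$, and $U_t=[d]\setminus K_t$ remain. Its history $\sigma_t$ lists the observed indices and values in order. It either acquires some $a_t\in U_t$ or stops and predicts. We write $T$ for the stopping step.

**Definition 1 (Routing depth).** A policy has *routing depth* $r$, or is an *$r$-round policy*, if it acquires disjoint, possibly empty batches $A_1,\dots,A_r\subseteq[d]$, where $A_i$ is determined by the values seen in the earlier batches. We write $Q_i=A_1\cup\dots\cup A_i$ and $Q=Q_r$. The *transcript* is $(Q,x_Q)$.

**Optimization Objective.** Let $L_r^*(B)$ be the least expected loss of an $r$-round policy with $c(Q)\le B$ for every $x\in\mathcal X$. A deterministic policy attains it. We seek an efficient policy with loss at most $L_r^*(B)+\varepsilon$ and expected cost not much larger than $B$. Our policy may use any number of rounds.

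A policy of expected cost $C$ can be cut off at cost $C/\varepsilon$, which adds at most $\varepsilon$ to its loss. Our results therefore apply to both the hard- and soft-budget settings, up to further factors of $1/\varepsilon$.

## 3 RCA: Recursive Credit Acquisition

### 3.1 Planning Depth versus Routing Depth

Syn1 and Syn3, as used by Aronsson & Chehreghani (2026), have independent features. Their Cube-NM datasets are mixtures of 40 product distributions. In each case a 2-round policy attains the Bayes loss. The next example shows that two rounds already defeat the standard approaches.

**Example 1 (A context that must be searched for).** Take $k$ context features, uniform on $[0,1]$, and $k/10$ blocks of $k$ fair bits, all of unit cost. The position of the largest context, modulo $k/10$, selects a block. The label is the parity of that block. A 2-round policy predicts perfectly at cost $2k$.

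No set of fewer than $k$ features is informative, so lookahead of depth $h<k$ sees no reason to begin. Now consider acquiring the feature of largest *influence*, the probability that resampling it changes the label. While no context has been read, each context has influence at most $2/k$ and each unread bit has influence $5/k$. This rule reads all $k^2/10$ bits before the first context.

### 3.2 Removing One Round of Adaptivity

In this subsection and the next, fix one product distribution $\mu$ and write $p_y(x)$ for the probability of label $y$.

A *weight* is a positive function $w$ on $\mathcal X$. For $V\subseteq[d]$, let $w_V$ be $w$ with the features outside $V$ integrated out under $\mu$. For an ordering $\prec$ of $[d]$, let $S_j$ be the set of predecessors of $j$. The *credit* of $j$ for $w$ is the function
$$
\delta_j(w)=\big(\sqrt{w_{S_j\cup\{j\}}}-\sqrt{w_{S_j}}\,\big)^2 .
$$
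It measures, on each instance, how much revealing $j$ changes the prediction of $w$.

**Theorem 1 (Credit transfer).** *Let $w$ take values in $[w_-,w_+]$ with $w_->0$, and let $\Lambda\ge1+\log(w_+/w_-)$. Let $g\in[0,1]$ be a function of the transcript of a deterministic $r$-round policy. For every ordering and every $\theta\in(0,1]$,*
$$
\mathbb E[wg]\le(1+\theta)\,\mathbb E[w]\,\mathbb E[g]+\frac{6r\Lambda}{\theta}\,\mathbb E\sum_{j\in Q}\delta_j(w). \tag{1}
$$

All proofs are in Appendix B. Taking $w\approx p_y$ shows that a policy can improve the prediction only by acquiring features that carry credit on the current instance.

The last term of (1) is a sum of expressions $\mathbb E[\delta_j(w)\mathbf 1\{j\in Q\}]$. Each has the same form as the left side, and the event $\{j\in Q\}$ is determined by only $r-1$ rounds. We can therefore apply (1) again with the credit as the weight. After $r$ applications, no adaptivity remains.

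Informally, the credit of a bit in Example 1 is concentrated on the instances where its block is selected. The second application asks which features predict that event, and passes the credit to the contexts.

### 3.3 Layered Credit along a Trajectory

Credits change as features are observed. We control this by recording their running maxima. For a weight $w$ created at step $u\le t$ and a feature $j\in U_t$, define
$$
\delta^\prec_{t,j}(w)=\big(\sqrt{w_{K_t\cup S_j\cup\{j\}}}-\sqrt{w_{K_t\cup S_j}}\,\big)^2,
\qquad
R_{t,j}(w)=\mathbb E_\prec\max_{u\le t'\le t}\delta^\prec_{t',j}(w),
$$
where $\prec$ is uniformly random. Set $R_{t,j}(w)=0$ for $t<u$.

Layer $0$ consists of the weights $p_y+n^{-2}$ for $y\in\mathcal Y$, created at step $0$. Let $\mathcal W_t^m$ be the layer-$m$ weights created up to and including step $t$. At step $t$, for $m=0,\dots,r-1$ in turn, create one weight of layer $m+1$ for each $j\in U_t$:
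$$
w^{m+1}_{t,j}=n^{-2}+\sum_{w\in\mathcal W^m_t}\big(R_{t,j}(w)-R_{t-1,j}(w)\big). \tag{2}
$$
A weight never changes after it is created. Write $\mathbb E_t$ for expectation under $\mu$ given $\sigma_t$, and define
$$
W^m_{t,j}=\sum_{u\le t}w^m_{u,j},\qquad s_t(j)=\sum_{m=1}^r\mathbb E_t\big[W^m_{t,j}\big],\qquad s_t(V)=\sum_{j\in V}s_t(j).
$$
We use the constants
$$
\Lambda=8r\log n,\qquad \kappa=(6r\Lambda)^r,\qquad \Gamma=4(2\Lambda^3)^r .
$$

**Proposition 1 (Total score is small).** *Every deterministic policy satisfies*
$$
\mathbb E\Big[\sum_{t<T}s_t(a_t)+s_T(U_T)\Big]\le\Gamma .
$$

**Proposition 2 (Small scores justify stopping).** *Fix a history $\sigma_t$ and a deterministic $r$-round policy on the features $U_t$. For any functions $g_y\in[0,1]$ of its transcript,*
$$
\sum_y\operatorname{Cov}_t(p_y,g_y)\le4\sqrt{\kappa\,\mathbb E_t[s_t(Q)]}.
$$

Proposition 1 bounds the cost of acquiring every feature whose score is large relative to its price. Proposition 2 shows that once no such feature remains, no affordable $r$-round policy can do much better than stopping.

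### 3.4 Theoretical Analysis

Return to the mixture model. Let $s^z_t(j)$ be the score computed from $\mu^z$ and $p(\cdot\mid\cdot,z)$. Let $q_t$ be the posterior of $z$ given $\sigma_t$, and put $\bar\mu_{t,j}=\sum_zq_t(z)\mu^z_j$. With $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, define
$$
\operatorname{score}_t(j)=\sum_zq_t(z)\Big[s^z_t(j)+\Gamma\,H^2(\mu^z_j,\bar\mu_{t,j})\Big].
$$
The second term is a myopic measure of information about $z$. It vanishes when $M=1$.

Set $\tilde c(j)=\max\{c(j),B/d\}$ and $\lambda=\varepsilon^2/(10^5\kappa B)$. RCA repeats the following steps.

1. For each $j\in U_t$ with $c(j)\le B$, estimate $\operatorname{score}_t(j)$ to within $\lambda B/d$.
2. If some estimate is at least $2\lambda\tilde c(j)$, acquire such a feature $j$ and continue.
3. Otherwise stop, estimate the posterior expected loss of each prediction to within $\varepsilon/8$, and output the best one.

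**Theorem 2 (Polylogarithmic approximation).** *There is an absolute constant $C$ such that, for all $r\ge1$, $B>0$ and $\varepsilon\in(0,1)$, RCA has expected loss at most $L_r^*(B)+\varepsilon$ and expected cost at most*
$$
\big(Cr^5\log^4n\big)^r\;\frac{1+I(z;x)}{\varepsilon^2}\;B ,
$$
*where $I(z;x)\le\log M$ is the mutual information between $z$ and the features.*

The factor does not depend on the costs, the batch sizes, or the order of the interactions in the label model. The label may be noisy, and $L_r^*(B)$ need not be small. On Example 1, RCA pays $k\operatorname{polylog}k$ for constant $\varepsilon$, whereas the influence rule pays $\Omega(k^2)$.

### 3.5 Computation and Inference

RCA never builds a policy tree. It computes only the scores along the path taken by the current instance, using nested Monte Carlo estimates.

**Proposition 3 (Polynomial time).** *RCA can be implemented in time $\operatorname{poly}(M)\,(n/\varepsilon)^{O(r^3)}$ per instance, so that all of its estimates have the required accuracy with probability at least $1-\varepsilon/(4d)$.*

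Theorem 2 refers to this implementation.

## 4 Hardness of Approximation

Each additional round multiplies the bound in Theorem 2 by a polylogarithmic factor. We show that this is necessary even for uniform bits, unit costs, noiseless binary labels and the 0–1 loss.

A *planner* is a randomized polynomial-time algorithm that receives a Boolean circuit $f$ on $d$ bits and a budget $B$. It adaptively acquires bits of a uniform $x$ and predicts $f(x)$. It has *ratio $\rho(d)$ against $r$ rounds* if, whenever $L^*_r(B)\le1/100$, its error is at most $2/5$ and its expected cost is at most $\rho(d)B$. The planner itself may use any number of rounds.

**Theorem 3 (Every round costs a logarithmic factor).**

*(i) Fix $r\ge2$ and $\gamma\in(0,1)$. If a planner has ratio $(\log d)^{r-1-\gamma}$ against $r$ rounds, then NP has randomized quasi-polynomial-time algorithms.*

*(ii) If a planner has ratio $d^{o(1/\log\log d)}$ against $d$ rounds, then for every $\gamma>0$, every problem in NP has a randomized algorithm running in time $2^{O(L^\gamma)}$ on inputs of length $L$.*

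The reduction builds groups of features that contribute to the label only when a rare combination of screening tests is positive. Dismissing a group cheaply requires a small vertex cover of a hypergraph. Each screening test is itself a copy of the construction. Nesting multiplies the approximation gaps but adds only one round per level.

Under the assumption in part *(i)*, the best polynomial-time factor against a fixed number $r\ge2$ of rounds is thus $(\log d)^{\Theta(r)}$. Part *(ii)* shows that some restriction on the competing policy is needed for a polylogarithmic guarantee.

## 5 Conclusion

We identified routing depth as the parameter that controls the approximability of non-myopic AFA for independent features. The results are *(i)* a covariance inequality that removes one round of adaptivity, *(ii)* a polynomial-time policy with a polylogarithmic guarantee against every fixed number of rounds, also for mixtures, and *(iii)* a hardness result of the same form.

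The exact exponent, between $r-1$ and $4r$, remains open. RCA assumes a bounded loss and access to a simulator, and we do not address learning that simulator from data. Its constants and running time are large, and we make no claim about its practical performance.

## A Relation to Prior Guarantees

**Query strategies.** The closest result is that of Blanc et al. (2021). For a Boolean function $f$ of uniform bits, they obtain error $O(\varepsilon)$ at $\operatorname{Inf}(f)/\varepsilon^2$ times the cost of the best $\varepsilon$-error strategy. The total influence $\operatorname{Inf}(f)$ can be as large as the number of acquired features, even when one round suffices. Blanc et al. (2022a) obtain error $O(\mathrm{opt})+\varepsilon$ at depth cubic in the optimal depth. Soltani Moakhar et al. (2026) extend the influence analysis to product distributions, and Nadimpalli et al. (2025) treat unknown prices. Blanc et al. (2022b) find near-optimal trees in time exponential in their depth.

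These works compete with fully adaptive strategies, which Theorem 2 does not. Against a fixed number of rounds, Theorem 2 replaces the polynomial factors by a polylogarithmic one, with additive error and general labels.

**Other guarantees.** Bingham (2026) proves an approximation ratio for equal-cost, non-adaptive acquisition in terms of a submodularity ratio. Ghuge et al. (2021) limit the rounds of the algorithm in submodular cover, whereas we limit the rounds of its competitor. Koch et al. (2024) prove hardness for decision tree size under an adversarial distribution. Theorem 3 concerns acquisition cost under the uniform distribution.

**Techniques.** Theorem 1 is modeled on the inequality of O'Donnell et al. (2005). It replaces influences by martingale increments, whose expected sum is bounded by an entropy. Averaging increments over orderings gives Shapley-type attributions, which have been used for feature importance (Covert et al., 2020) and for AFA (Guney et al., 2025). The non-adaptive analogue of Theorem 1 is the core property of the Shapley value in convex games (Shapley, 1971). The potential in Appendix B.2 is that of Hart & Mas-Colell (1989), written through the multilinear extension of Owen (1972). Lemma 2 is a known form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2024), which we prove for completeness.

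## B Proofs

### B.1 Proof of Theorem 1

For $r=0$ the function $g$ is constant, so assume $r\ge1$. Number the features in the given order. Put $v_j=w_{\{1,\dots,j\}}$ and $v_j^*=\max_{0\le j'\le j}v_{j'}$, and abbreviate $\delta_j=(\sqrt{v_j}-\sqrt{v_{j-1}})^2$. Define
$$
J=\max_\tau\mathbb E[g\,v_\tau],\qquad \Delta=\mathbb E\sum_{j\in Q}\delta_j,
$$
where $\tau\in\{0,\dots,d\}$ ranges over the stopping times of $x_1,\dots,x_d$. Since $\mathbb E[wg]\le J$, it suffices to bound $J$.

**1. Restricting to acquired features.** Fix a maximizing $\tau$ and let $D_j=\mathbf 1\{\tau\ge j\}(v_j-v_{j-1})$. Let $\mathcal F^i_j$ be generated by $x_1,\dots,x_j$ and the transcript of the first $i-1$ rounds. Define
$$
N^i_j=\mathbb E[g\mid\mathcal F^i_j],\qquad e^i_j=N^i_j-N^i_{j-1}.
$$
Each atom of $\mathcal F^i_{j-1}$ fixes exactly the features in $Q_{i-1}\cup\{1,\dots,j-1\}$. Hence $\mathbb E[D_j\mid\mathcal F^i_{j-1}]=0$ on the event $\{j\notin Q_{i-1}\}$.

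Taking $i=r+1$ gives $\mathbb E[\mathbf 1\{j\notin Q\}gD_j]=0$. For $i\le r$, the event $\{j\in A_i\}$ belongs to $\mathcal F^i_0$ and implies $j\notin Q_{i-1}$. Therefore
$$
\mathbb E[gD_j]=\sum_{i=1}^r\mathbb E\big[\mathbf 1\{j\in A_i\}N^i_jD_j\big]=\sum_{i=1}^r\mathbb E\big[\mathbf 1\{j\in A_i\}e^i_jD_j\big].
$$
We have $|D_j|\le2\sqrt{v_{j-1}\delta_j}+\delta_j$ and $|e^i_j|\le1$. For every $\beta>0$ this gives
$$
|e^i_jD_j|\le\beta v^*_{j-1}(e^i_j)^2+(1+1/\beta)\delta_j .
$$
Summing over $j$,
$$
J\le\mathbb E[w]\,\mathbb E[g]+\beta\sum_{i=1}^r\mathbb E\sum_jv^*_{j-1}(e^i_j)^2+(1+1/\beta)\Delta. \tag{3}
$$

**2. Quadratic variation.** For fixed $i$, the sequence $N^i_j$ is a martingale ending at $g$. The sequence $v^*_{j-1}$ is predictable and nondecreasing. Summation by parts gives
$$
\mathbb E\sum_jv^*_{j-1}(e^i_j)^2=\mathbb E\sum_jv^*_{j-1}\big((N^i_j)^2-(N^i_{j-1})^2\big)\le\mathbb E[v_d^*g^2]\le\mathbb E[v_d^*g].
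$$

**3. The maximum.** For $u>0$, stopping at the first $j$ with $v_j\ge u$, or at $d$ if there is none, shows that $u\,\mathbb E[g\mathbf 1\{v_d^*\ge u\}]\le J$. Also $w_-\mathbb E[g]\le J$. Hence
$$
\mathbb E[v_d^*g]=w_-\mathbb E[g]+\int_{w_-}^{w_+}\mathbb E[g\mathbf 1\{v_d^*\ge u\}]\,du\le\Lambda J.
$$

Choose $\beta=\theta/(2r\Lambda)$ in (3). Then $(1-\theta/2)J\le\mathbb E[w]\mathbb E[g]+(3r\Lambda/\theta)\Delta$. Since $(1-\theta/2)^{-1}\le1+\theta\le2$, inequality (1) follows. $\square$

### B.2 Proof of Proposition 1

**Ranges.** Each layer contains at most $n^2$ weights, and all are at least $w_-=n^{-2}$. Layer-$0$ weights are at most $n$. If layer $m$ is bounded by $b\ge1$, then (2) bounds layer $m+1$ by $n^{-2}+n^2b\le n^3b$. All weights are thus at most $w_+=n^{3r+1}$. Consequently,
$$
1+\log\frac{w_+}{w_-}\le\Lambda,\qquad\log\frac{d\,w_+}{w_-}\le\Lambda,\qquad\sum_{i=1}^d\frac1i\le\Lambda. \tag{4}
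$$

For the analysis, continue the policy after step $T$ until it has acquired every feature. Let $\tau_j$ be the step with $a_{\tau_j}=j$. It is a stopping time, because $a_t$ is determined by $\sigma_t$.

**Lemma 1.** *If $w$ is created at step $u$, then $\mathbb E_u\sum_{j\in U_u}R_{\tau_j,j}(w)\le(1+\Lambda^3)\,\mathbb E_u[w]$.*

*Proof.* We first bound the credits at the times of acquisition, and then their running maxima.

**1. Credit at acquisition.** Let $V_\eta\subseteq[d]$ contain each feature independently with probability $\eta$. For $t\ge u$, define
$$
\Phi_t=\int_0^1\mathbb E_{V_\eta}\mathbb E_t\Big[w\log\frac{w}{w_{K_t\cup V_\eta}}\Big]\frac{d\eta}{1-\eta}.
$$
Then $\Phi_d=0$. The logarithm vanishes when $V_\eta=[d]$ and is otherwise at most $\Lambda$. By (4),
$$
\Phi_u\le\Lambda\,\mathbb E_u[w]\int_0^1\frac{1-\eta^d}{1-\eta}\,d\eta\le\Lambda^2\,\mathbb E_u[w].
$$
Let $j=a_t$. In $\Phi_t-\mathbb E_t\Phi_{t+1}$, only the sets $V_\eta$ that omit $j$ contribute. They have probability $1-\eta$, which cancels the denominator. For uniform $\eta$, a random subset of $[d]\setminus\{j\}$ of density $\eta$ has the law of $S_j$. Writing $X=w_{K_t\cup S_j\cup\{j\}}$ and $X'=w_{K_t\cup S_j}$, we obtain
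$$
\Phi_t-\mathbb E_t\Phi_{t+1}=\mathbb E_\prec\mathbb E_t\big[X\log(X/X')\big]\ge\mathbb E_\prec\mathbb E_t\big[\delta^\prec_{t,j}(w)\big].
$$
The inequality uses $X\log(X/X')-X+X'\ge(\sqrt X-\sqrt{X'})^2$ and $\mathbb E_tX=\mathbb E_tX'$. Telescoping yields
$$
\mathbb E_\prec\mathbb E_u\sum_{j\in U_u}\delta^\prec_{\tau_j,j}(w)\le\Lambda^2\,\mathbb E_u[w]. \tag{5}
$$

**2. Running maxima.** Fix $\prec$ and $j\in U_u$. Consider the pair $(w_{K_t\cup S_j\cup\{j\}},w_{K_t\cup S_j})$ in the filtration generated by $\sigma_t$ and $x_{S_j\cup\{j\}}$. For $t<\tau_j$ we have $a_t\ne j$.

- If $a_t\in S_j$, the pair does not change.
- Otherwise $x_{a_t}$ still has law $\mu_{a_t}$, and averaging over it recovers the previous pair.

The pair, stopped at $\tau_j$, is therefore a martingale. The map $(X,X')\mapsto X+X'-2\sqrt{XX'}$ is convex, so $\delta^\prec_{t\wedge\tau_j,j}(w)$ is a submartingale with values in $[0,w_+]$.

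By Doob's inequality, its maximum exceeds a level $\xi$ with probability at most $\mathbb E_u[\delta^\prec_{\tau_j,j}(w)]/\xi$. Integrating over $\xi\in[w_-/d,w_+]$ and using (4),
$$
\mathbb E_u\max_{u\le t\le\tau_j}\delta^\prec_{t,j}(w)\le\frac{w_-}{d}+\Lambda\,\mathbb E_u\big[\delta^\prec_{\tau_j,j}(w)\big].
$$
Sum over $j$, average over $\prec$, and apply (5) and $w_-\le\mathbb E_u[w]$. $\square$

Let $b_m$ be the expected sum of $w(x)$ over all layer-$m$ weights created during the continued run. Then $b_0\le2$. The sums in (2) telescope in $t$, and the constants $n^{-2}$ contribute at most $1$ in total. Lemma 1 therefore gives
$$
b_{m+1}\le1+(1+\Lambda^3)b_m .
$$
Thus $b_m\le2(2\Lambda^3)^m$ and $\sum_{m=1}^rb_m\le\Gamma$. By the tower property,
$$
\mathbb E\Big[\sum_{t<T}s_t(a_t)+s_T(U_T)\Big]=\mathbb E\sum_j\sum_{m=1}^rW^m_{\tau_j\wedge T,j}(x)\le\sum_{m=1}^rb_m\le\Gamma.\qquad\square
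$$

### B.3 Proof of Proposition 2

Given $\sigma_t$, the features in $U_t$ follow a product distribution. By (4), Theorem 1 applies to every weight under this distribution, with credits $\delta^\prec_{t,j}$. We average it over $\prec$. Telescoping (2) gives, for $j\in U_t$ and $0\le m<r$,
$$
\sum_{w\in\mathcal W^m_t}\mathbb E_\prec\delta^\prec_{t,j}(w)\le W^{m+1}_{t,j}. \tag{6}
$$
Define
$$
Z_m=\mathbb E_t\sum_{j\in Q_{r+1-m}}W^m_{t,j}\quad(1\le m\le r),\qquad Z_{r+1}=0.
$$
The event $\{j\in Q_{r+1-m}\}$ is determined by the first $r-m$ rounds, which acquire $Q_{r-m}$. Apply Theorem 1 with $\theta=1$ to its indicator and the weight $w^m_{u,j}$, and sum over $u\le t$ and $j\in U_t$. Each weight is used at most once, so (6) gives
$$
Z_m\le2\sum_{j\in U_t}\Pr\nolimits_t(j\in Q)\,\mathbb E_t[W^m_{t,j}]+6r\Lambda\,Z_{m+1}.
$$
For $m=r$ the indicator is constant, and this inequality is immediate. With $X=\mathbb E_t[s_t(Q)]$, iteration yields $Z_1\le2(6r\Lambda)^{r-1}X$.

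Now apply Theorem 1 to $p_y+n^{-2}$ and $g_y$. Adding a constant does not change a covariance, and these weights sum to at most $2$. By (6), for every $\theta\in(0,1]$,
$$
\sum_y\operatorname{Cov}_t(p_y,g_y)\le2\theta+\frac{6r\Lambda}{\theta}Z_1\le2\theta+\frac{2\kappa X}{\theta}.
$$
If $\kappa X\le1$, take $\theta=\sqrt{\kappa X}$, or let $\theta\to0$ when $X=0$. Otherwise the claim holds because the left side is at most $1$. $\square$

### B.4 Proof of Theorem 2

**Lemma 2.** *Let $\mu$ and $\bar\mu$ be product distributions with $\mu_j\ll\bar\mu_j$ for all $j$. Let $P$ and $\bar P$ be the corresponding laws of the transcript of a deterministic policy. Then*
$$
H^2(P,\bar P)\le17\,\mathbb E_{\bar\mu}\sum_{j\in Q}H^2(\mu_j,\bar\mu_j).
$$

*Proof.* Let $\psi(v)=v$ for $0\le v\le1$ and $\psi(v)=2-1/v$ for $v\ge1$. Then $\psi(v)\le\min\{v,2\}$ and $0\le v\psi'(v)\le1$. For all $u,v\ge0$,
$$
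\psi(vu)\ge\psi(v)+v\psi'(v)(u-1)-8(u-1)^2 .
$$
For $u\ge1/2$ this follows from Taylor's theorem, since the second derivative in $u$ is at least $-2/u^2$. For $u<1/2$ the right side is nonpositive.

Run the policy under $\bar\mu$, one feature at a time. Let $V$ be the running product of $u_j=\sqrt{\mu_j(x_j)/\bar\mu_j(x_j)}$ over the acquired features. With $H_j^2=H^2(\mu_j,\bar\mu_j)$, we have $\mathbb E(u_j-1)^2=H_j^2$ and $\mathbb E(u_j-1)=-H_j^2/2$. Acquiring $j$ thus lowers the conditional expectation of $\psi(V)$ by at most $8.5H_j^2$. At termination, $H^2(P,\bar P)=2-2\mathbb EV\le2-2\mathbb E\psi(V)$, which gives the claim. $\square$

Let $\mathcal E$ be the event that all estimates are accurate. By Proposition 3, $\Pr(\mathcal E^c)\le\varepsilon/(4d)$. This event is determined by the final history and RCA's random bits. Given those bits, RCA is deterministic. Applying Proposition 1 in each component and averaging gives
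$$
\mathbb E\Big[\sum_{t<T}\sum_zq_t(z)s^z_t(a_t)+\sum_zq_T(z)s^z_T(U_T)\Big]\le\Gamma. \tag{7}
$$

**1. Cost.** Since $H^2\le\mathrm{KL}$, the sum $\sum_zq_t(z)H^2(\mu^z_j,\bar\mu_{t,j})$ is at most the mutual information between $z$ and $x_j$ given the current history. The chain rule and (7) give
$$
\mathbb E\sum_{t<T}\operatorname{score}_t(a_t)\le\Gamma\,(1+I(z;x)).
$$
On $\mathcal E$, each acquired feature has score at least $\lambda c(a_t)$. On $\mathcal E^c$, the cost is at most $dB$. The expected cost is therefore at most $\Gamma(1+I(z;x))/\lambda+B$. This has the claimed form because $\kappa\Gamma=4(12r\Lambda^4)^r$.

**2. Loss.** Let $\pi^*$ attain $L^*_r(B)$. Fix a final history and random bits in $\mathcal E$, and drop the subscript $T$. Substituting the observed values into $\pi^*$ gives an $r$-round policy on $U$. Its acquired set always satisfies $c(Q)\le B$, and hence $\tilde c(Q)\le2B$. Since RCA stopped,
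$$
\sum_{j\in Q}\operatorname{score}(j)\le6\lambda B\quad\text{for every value of }x_U. \tag{8}
$$
For $z$ with $q(z)>0$, let $\mathbb E^z$ denote expectation over $x_U$ under $\mu^z$. Let $\bar{\mathbb E}$ denote expectation under $\bigotimes_{j\in U}\bar\mu_j$. Let $H_z$ be the Hellinger distance between the two laws of the transcript. Lemma 2 and (8) imply
$$
\sum_zq(z)\,\bar{\mathbb E}[s^z(Q)]\le6\lambda B,\qquad\sum_zq(z)H_z^2\le\frac{102\lambda B}{\Gamma}. \tag{9}
$$
Put $g_y=1-\ell(\hat y^*,y)$, where $\hat y^*$ is the prediction of $\pi^*$. Total variation distance is at most $H_z$, and $P\le2\bar P+2(\sqrt P-\sqrt{\bar P})^2$ pointwise. Hence
$$
\mathbb E^z[g_y]\le\bar{\mathbb E}[g_y]+H_z,\qquad\mathbb E^z[s^z(Q)]\le2\bar{\mathbb E}[s^z(Q)]+2s^z(U)H_z^2 .
$$
Write $p^z_y=p(y\mid\cdot,z)$. Proposition 2 now gives
$$
\sum_y\mathbb E^z[p^z_yg_y]\le\sum_y\mathbb E^z[p^z_y]\,\bar{\mathbb E}[g_y]+H_z+4\sqrt{2\kappa\bar{\mathbb E}[s^z(Q)]}+4H_z\sqrt{2\kappa s^z(U)}.
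$$
Average over $z\sim q$. The left side becomes one minus the conditional loss of $\pi^*$. The first term on the right becomes one minus the conditional loss of a randomized prediction that observes nothing further. On $\mathcal E$, the loss of RCA's prediction exceeds that loss by at most $\varepsilon/4$.

Take expectations over $\mathcal E$. By Cauchy–Schwarz, (7) and (9), the other three terms contribute at most
$$
\sqrt{102\lambda B/\Gamma}+4\sqrt{12\kappa\lambda B}+4\sqrt{204\kappa\lambda B}\le82\sqrt{\kappa\lambda B}\le\varepsilon/3 .
$$
The event $\mathcal E^c$ adds at most $\varepsilon/4$. The total excess loss is less than $\varepsilon$. $\square$

### B.5 Proof of Proposition 3

Fix $z$ and a sample size $N_0$. We estimate each weight at any given $x$ by induction on its layer, clipping estimates to $[w_-,w_+]$. A layer-$0$ weight is estimated from $N_0$ simulated labels, with mean absolute error at most $N_0^{-1/2}$.

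Suppose that layer-$m$ weights can be estimated with mean absolute error $\xi_m$. Averaging such estimates over $N_0$ random completions of $x_V$ estimates $w_V(x)$ with mean absolute error at most $\xi_m+w_+N_0^{-1/2}$. On $[w_-,w_+]^2$, the map $(X,X')\mapsto(\sqrt X-\sqrt{X'})^2$ is Lipschitz in each argument with constant $\sqrt{w_+/w_-}$.

For a fixed ordering, (2) combines $n^{O(1)}$ such terms by sums, differences and maxima. Averaging over $N_0$ random orderings gives
$$
\xi_{m+1}\le n^{O(r)}\big(\xi_m+N_0^{-1/2}\big),
$$
using $n^{O(1)}N_0^2$ estimates from layer $m$. One more average estimates $s^z_t(j)$ with mean absolute error $n^{O(r^2)}N_0^{-1/2}$.

The posterior $q_t$ is computed exactly. We have $H^2(\mu^z_j,\bar\mu_{t,j})=2-2\mathbb E_{\bar\mu_{t,j}}\sqrt{\mu^z_j/\bar\mu_{t,j}}$, and the random variable has second moment at most $1$, so it can be estimated by sampling. The final posterior losses are averages of bounded variables.

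Both $\kappa$ and $\Gamma$ are $n^{O(r^2)}$, and RCA needs at most $2n^2$ scores and losses. By Markov's inequality and a union bound, some $N_0=(n/\varepsilon)^{O(r^2)}$ suffices. The total time is $\operatorname{poly}(M)\,(n^{O(1)}N_0^2)^{r+1}$. $\square$

### B.6 Proof of Theorem 3

We use two published results.

- *Dinur et al. (2005).* For every fixed $q_0\ge3$, given a $q_0$-uniform hypergraph on $v_0$ vertices and an integer $k_0\ge1$, it is NP-hard to distinguish whether its minimum vertex cover has size at most $k_0$ or at least $(q_0-2)k_0$.
- *Justesen (1972).* There is an absolute $\eta>0$ such that, for every dimension $k$, a binary linear code of length $D=O(k)$ and minimum distance at least $\eta D$ can be constructed in polynomial time.

**1. Amplifying the cover gap.** For a nonconstant monotone Boolean function $F$, a *minterm* is a minimal set of inputs whose value $1$ forces $F=1$. A *cover* is a set that meets every minterm. Equivalently, setting its inputs to $0$ forces $F=0$. Let $\operatorname{cov}(F)$ be the least size of a cover.

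When functions are composed on disjoint inputs, maximum minterm sizes multiply. So do the values of $\operatorname{cov}$, because a set covers the composition exactly when the inner copies that it covers form a cover of the outer function.

We may assume that the hypergraph has an edge. Let $F_0$ be the OR over its edges of the AND of their vertices, and let $F$ be the $s$-fold composition of $F_0$. Then $F$ has $v=v_0^s$ inputs, a formula of size $v^{O(1)}$, and minterms of size at most $q=q_0^s$. With $k=k_0^s$ and $G=(q_0-2)^s$, either $\operatorname{cov}(F)\le k$ (the *yes* case) or $\operatorname{cov}(F)\ge Gk$ (the *no* case).

**2. The instance.** Choose a height $t\ge1$ and an integer $\beta$ with $p=2^{-\beta}\le1/50$. Set $N=2\beta(2/p)^q$. We build a tree in which each node of height $i$ has a value in $\mathbb F_2^{1+(t-i)\beta}$.

- A leaf owns $D=O(t\beta)$ input bits. Its value is their image under a generator matrix of a Justesen code of dimension $1+t\beta$.
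- An internal node has $N$ groups of $v$ children. A child *passes* if the first $\beta$ bits of its value are zero. Its remaining bits are its *payload*.
- A group outputs the sum of its $v$ payloads if $F$ equals $1$ on its pass indicators, and outputs zero otherwise. The node's value is the sum of its $N$ group outputs.

The label $f(x)$ is the value of the root. There are $d=D(Nv)^t$ input bits, and $f$ has a circuit of size $\operatorname{poly}(d)$.

**3. Any accurate policy reads many bits.** Fix a set of read bits and their values. Call a leaf *resolved* if at least $\eta D$ of its bits have been read. Call an internal node resolved if, in more than $N/2$ of its groups, the resolved children form a cover. This can be checked in polynomial time. By induction, resolving the root requires at least
$$
\eta D\,\big(N\operatorname{cov}(F)/2\big)^t \tag{10}
$$
reads.

We claim that the conditional law of an unresolved node's value is at least $1-p$ times the uniform law. At a leaf, every nonzero codeword is nonzero on some unread position. The unread columns of the generator matrix therefore have full rank, and the value is uniform. This use of codes is due to Chor et al. (1985).

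At an unresolved internal node, the children are conditionally independent, and at least $N/2$ groups contain a minterm of unresolved children. By induction, each such child can be sampled from a mixture that is uniform with probability $1/2$. With probability at least $(p/2)^q$, all children in the minterm come from the uniform component and pass. On this event $F=1$ and the group's output is uniform.

These events are independent across groups, and any one of them makes the node's value uniform. None occurs with probability at most $(1-(p/2)^q)^{N/2}\le e^{-\beta}\le p$. This proves the claim.

The claim has two consequences. First, every node is unresolved when nothing has been read, so each non-root node passes with probability at most $2p$. Second, given a policy's random bits and transcript, the unread bits are uniform. Its conditional error is thus at least $0.49$ whenever the root is unresolved. A policy with error at most $2/5$ must resolve the root with probability at least $1/6$.

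**4. Cheap policies in the yes case.** Fix a cover of size at most $k$. Evaluate a leaf by reading its bits. At an internal node, first evaluate the cover's children in all groups. A group in which none of them passes outputs zero. Each group is left undecided with probability at most $2pv$. Let $C_i$ be the expected cost at height $i$, so $C_0=D$.

For part *(i)*, choose $\beta=O(t\log v)$ with $p\le v^{-(t+1)}/50$. Evaluate the cover's children in parallel, and then read every bit below the undecided groups in one further round. This uses $i+1$ rounds at height $i$, and
$$
C_i\le NkC_{i-1}+N\cdot2pv\cdot vD(Nv)^{i-1}\le NkC_{i-1}+DN^i .
$$
For part *(ii)*, choose $\beta=O(\log v)$ with $p\le v^{-2}/50$. Evaluate the remaining children of the undecided groups recursively. They are independent of the cover's children, so
$$
C_i\le N(k+2pv^2)\,C_{i-1}.
$$
In both cases $C_t\le D(2kN)^t$. Cut the policy off before it exceeds $B=100D(2kN)^t$. By Markov's inequality, its error is at most $1/100$.

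**5. Deciding the cover problem.** Simulate the planner on $(f,B)$ with a random $x$. Accept if it resolves the root using at most $12\rho(d)B$ reads. In the yes case, this happens with probability at least $1/6-1/12$. In the no case, (10) makes it impossible provided that
$$
\rho(d)<\frac{\eta}{1200}\Big(\frac G4\Big)^t. \tag{11}
$$
A constant number of repetitions then solves the cover problem with one-sided error in time $\operatorname{poly}(d)$.

For part *(i)*, set $t=r-1$. Choose constants $q_0$ and $b$ so large that
$$
t\,\frac{\log(q_0-2)}{\log q_0}>(t-\gamma)\Big(1+\frac2b\Big).
$$
Let $s$ be least with $q\ge(\log v_0)^b$. Then $\log v=O(q^{2/b})$ and $\log d=O(q\log v)=O(q^{1+2/b})$, while $G=q^{\log(q_0-2)/\log q_0}$. Thus (11) holds for $\rho(d)=(\log d)^{t-\gamma}$ once $v_0$ is large. The size $d$ is quasi-polynomial in $v_0$.

For part *(ii)*, set $s=1$ and $q_0=10$, so that $G/4=2$ and $N=v^{O(1)}$. Take $t=\lceil v^{\gamma'}\rceil$ for any constant $\gamma'>0$. Then $\log d=\Theta(t\log v)$ and $\log\log d=\Theta(\log v)$. Hence $\rho(d)=2^{o(t)}$, and (11) holds for large $v$. The running time is $2^{O(v^{\gamma'}\log v)}$. Since $v$ is polynomial in the length of the original NP instance and $\gamma'$ is arbitrary, the claim follows. $\square$
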